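# A Short Proof of Exact Recovery in the Latent Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke and Honorio gave conditions under which a semidefinite program recovers both communities of the symmetric Latent Space Model. We give a short proof of a stronger, non-asymptotic form of their theorem. One of their conditions already forces, with high probability, every edge probability inside a community to exceed every edge probability across communities. One application of the matrix Bernstein inequality then finishes the proof.

## 1 Introduction

Community detection asks for the hidden groups of a network when only its edges are visible. In the Stochastic Block Model (SBM), the edges are independent once the groups are fixed. In the Latent Space Model (LSM) of Hoff et al. [2002], each node also has an unobserved position, and nearby nodes are more likely to be joined. Edges that share a node are therefore dependent.

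For the SBM, exact recovery by semidefinite programming (SDP) is well understood [Abbe et al., 2016, Hajek et al., 2016, Bandeira, 2018]. Ke and Honorio [2019a, Theorem 2] obtained a guarantee for the LSM with two Gaussian communities. Their proof evaluates seven Gaussian moments and splits the fluctuation of a dual certificate into four parts. These are bounded with Hoeffding's inequality, the matrix Bernstein inequality, and two matrix Chebyshev estimates.

A later version of their paper [Ke and Honorio, 2019b] treats general latent models with a different SDP. Its tail bounds need summands that are centered conditionally on the latent variables. In the LSM an edge indicator minus its mean does not have this property, so that argument does not replace the first. Fernandez V and Zhu [2026] prove exact recovery, using decoupling, in a related model that thresholds inner products.

In this paper we show that the dependence between edges needs no matrix analysis. Markov's inequality controls all edge probabilities simultaneously, and the certificate is monotone in each of them. The proof uses one Gaussian integral and one matrix inequality. It drops the longer of the two variance conditions of Ke and Honorio [2019a], weakens the other, and gives a smaller failure probability.

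The ingredients have precedents. The certificate, its expansion into rank-one terms, and the use of matrix Bernstein on that expansion are due to Abbe et al. [2016]. Monotonicity of the SDP goes back to Feige and Kilian [2001], and Amini and Levina [2018] use it to compare block models. Yan and Sarkar [2016] use entrywise concentration of a Gaussian kernel matrix to cluster observed points. Our contribution is to show that the hypotheses of Ke and Honorio bring the LSM within reach of these ideas.

One point about the original statement needs care. Its proof uses a lower bound on the signal strength that is not among its hypotheses. We derive a sufficient bound from the hypotheses when the dimension $d$ is fixed, and more generally when $d=o(n\log^2 n)$. For unrestricted $d$ we show that some such assumption is unavoidable, and we need a weaker one than the original proof does.

Section 2 sets up the model. Section 3 explains the need for a signal condition. Section 4 contains the whole recovery proof and does not depend on Section 3. Section 5 compares the two arguments.

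## 2 Preliminaries

**Definition 1** (Symmetric Latent Space Model). Let $n$ be even, $d\ge1$, $\sigma>0$ and $\mu\in\mathbb R^d\setminus\{0\}$. The label vector $y\in\{\pm1\}^n$ is uniform subject to $\sum_i y_i=0$. Given $y$, the latent vectors $x_i\sim N_d(y_i\mu,\sigma^2I)$ are independent. Given $y$ and $X=(x_1,\dots,x_n)$, each pair $i<j$ is joined independently with probability
$$f_{ij}:=\exp(-\|x_i-x_j\|^2).$$
Only the adjacency matrix $A$ is observed. Exact recovery means finding $y$ up to sign.

Unless stated otherwise we condition on $y$. The parameters $d,\mu,\sigma$ may depend on $n$. We write $\tau:=4\sigma^2$.

**Lemma 1.** For $i\ne j$ and every real $t>-1/\tau$,
$$\mathbb E\big[f_{ij}^{\,t}\big]=(1+\tau t)^{-d/2}\exp\left(-\frac{t\,(y_i-y_j)^2\|\mu\|^2}{1+\tau t}\right).$$

*Proof.* The coordinates of $x_i-x_j$ are independent Gaussians of variance $\tau/2$. For $\xi\sim N(m,\tau/2)$, completing the square gives $\mathbb E[e^{-t\xi^2}]=(1+\tau t)^{-1/2}e^{-tm^2/(1+\tau t)}$. Multiply over the coordinates. $\square$

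In particular, $f_{ij}$ has first two moments $p,p'$ inside a community and $pq,p'q'$ across communities, where
$$p=(1+\tau)^{-d/2},\qquad q=e^{-4\|\mu\|^2/(1+\tau)},\qquad p'=(1+2\tau)^{-d/2},\qquad q'=q^{2(1+\tau)/(1+2\tau)}.$$
These satisfy $p^2\le p'$ and $q^2\le q'\le q$. We set $\gamma:=1-q\in(0,1)$.

Ke and Honorio [2019a, Theorem 2] assert that the SDP succeeds with high probability under three hypotheses. The first is $p(1+q)\le1$. The second is their condition (27), which our proof does not use. The third is their condition (28): for a constant $c_1>0$,
$$\frac{32n}{\gamma^2}\left(\frac{p'(1+q')}{p^2}-(1+q^2)\right)\le c_1. \tag{1}$$
This is the form used in their proof. Their statement prints $q$ in place of $q'$. Since $q'\le q$, the printed form implies (1), so a result proved under (1) covers both.

## 3 Impossible Regime

The original proof arrives at the failure probability
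$$\frac{c_0+c_1}{n}+n\exp\left(-\frac{np^2\gamma^2}{32}\right)+n\exp\left(-\frac{np^2\gamma^2}{256}\right), \tag{2}$$
where $c_0>0$ is the constant in their condition (27). It then bounds each exponential term by $1/n$, which amounts to assuming $np^2\gamma^2\ge512\log n$. We show that an assumption of this kind cannot be omitted when $d$ is unrestricted.

Their condition (27) reads
$$\frac{16n^2r(1-s_0-2s_1)}{p^2\gamma^2}-4n+32n\left(\frac2\gamma+\frac{r(3-s_0-2s_1)-2p'}{p^2\gamma^2}\right)+\frac{64(2r-p'-p^2)}{p^2\gamma^2}\le c_0. \tag{3}$$
Here, with $\kappa=(1+\tau/2)(1+3\tau/2)$,
$$r=\kappa^{-d/2},\qquad s_0=q^{2(1+\tau)/(1+3\tau/2)},\qquad s_1=q^{(1+\tau)^2/\kappa}.$$

**Proposition 1.** For every even $n\ge6$ there are parameters satisfying $p(1+q)\le1$, (1) and (3) for which every estimator finds the uniformly drawn $y$, up to sign, with probability at most $1/n+2/\binom{n}{n/2}$.

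*Proof.* Fix $n$, take $4\|\mu\|^2=\log2$ and $\tau=6(\log n)/d$, and let $d\to\infty$. Then
$$p\to n^{-3},\qquad p'/p^2,\ r/p^2\to1,\qquad q,\ s_1\to\tfrac12,\qquad q',\ s_0\to\tfrac14.$$
The left side of (1) tends to $0$, and that of (3) tends to $-16n^2+92n<0$. So all three hypotheses hold for large $d$. For large $d$ the graph is also empty with probability at least $1-\binom n2p\ge1-1/n$, whatever $y$ is. The estimator's answer on the empty graph equals $\pm y$ with probability at most $2/\binom n{n/2}$. $\square$

**Remark.** The version of (1) printed with $q$ is incompatible with (3) for large $n$. It gives $(p'/p^2-1)(1+q)+q\gamma\le c_1\gamma^2/(32n)$, so $q\to0$ and $p'/p^2\to1$. Since $p^2\le r\le p'$ and $s_0,s_1\le q$, the left side of (3) is then $(16+o(1))n^2$. Read literally, the original theorem is thus vacuously true. Its substance is the bound (2), which we now improve.

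## 4 Polynomial-Time Regime via Uniform Edge Probabilities

Let $B:=2A-\mathbf 1\mathbf 1^\top+I$. We analyze the same program as Ke and Honorio [2019a]:
$$\max_Y\ \operatorname{Tr}(BY)\qquad\text{s.t.}\qquad Y_{ii}=1\ \text{ for all } i,\qquad Y\succeq0. \tag{4}$$
We say that the SDP *succeeds* if $yy^\top$ is its unique optimal solution.

For $i<j$ let $L_{ij}:=(y_ie_i-y_je_j)(y_ie_i-y_je_j)^\top$, where $e_1,\dots,e_n$ is the standard basis. Then $L_{ij}\succeq0$, $L_{ij}^2=2L_{ij}$ and $L_{ij}y=0$. Comparing entries, and using $\sum_iy_i=0$, gives
$$\sum_{i<j}L_{ij}=nI-yy^\top,\qquad \sum_{i<j}y_iy_jL_{ij}=-\mathbf 1\mathbf 1^\top. \tag{5}$$
The certificate of Abbe et al. [2016] is
$$S:=\sum_{i<j}y_iy_j(2A_{ij}-1)L_{ij}.$$

**Lemma 2.** If $u^\top Su>0$ for every nonzero $u\perp y$, then the SDP succeeds.

*Proof.* A feasible $Y$ has $\operatorname{Tr}(L_{ij}Y)=2-2y_iy_jY_{ij}$, so
$$\operatorname{Tr}(SY)=2\sum_{i<j}(2A_{ij}-1)(y_iy_j-Y_{ij})=\operatorname{Tr}(Byy^\top)-\operatorname{Tr}(BY).$$
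Since $Sy=0$, the hypothesis says that $S\succeq0$ with kernel spanned by $y$. Hence $\operatorname{Tr}(SY)\ge0$, with equality only if $Y$ is a multiple of $yy^\top$. The unit diagonal then forces $Y=yy^\top$. $\square$

The next lemma is the only place where the distribution of the latent vectors matters.

**Lemma 3.** With probability at least $1-2n^2\exp\big(-\gamma/(80\tau\sqrt d)\big)$, all pairs $i<j$ satisfy
$$1-\frac\gamma4\le\frac{f_{ij}}p\le\frac54\quad\text{if }y_i=y_j,\qquad\qquad \frac{f_{ij}}p\le1-\frac{3\gamma}4\quad\text{if }y_i\ne y_j. \tag{6}$$

*Proof.* Let $t:=1/(4\tau\sqrt d)$, so that $\tau t\le1/4$. The claimed failure probability is $2n^2e^{-\gamma t/20}$. This exceeds $1$ when $t<1$, so assume $t\ge1$.

If $y_i=y_j$, then Lemma 1 and Bernoulli's inequality $(1+\tau)^{\mp t}\ge1\mp\tau t$ give
$$\mathbb E\big[(f_{ij}/p)^{\pm t}\big]=\big[(1\pm\tau t)(1+\tau)^{\mp t}\big]^{-d/2}\le(1-\tau^2t^2)^{-d/2}=\Big(1-\frac1{16d}\Big)^{-d/2}\le2.$$
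If $y_i\ne y_j$, the moment of order $t$ has the extra factor
$$q^{\,t(1+\tau)/(1+\tau t)}\le q^{4t/5}\le(1-4\gamma/5)^t.$$
By Markov's inequality, the three inequalities in (6) fail for a given pair with probability at most
$$2\Big(1-\frac\gamma4\Big)^t,\qquad 2\Big(\frac45\Big)^t,\qquad 2\Big(\frac{1-4\gamma/5}{1-3\gamma/4}\Big)^t,$$
respectively. Each base is at most $1-\gamma/20\le e^{-\gamma/20}$. A union bound over fewer than $n^2$ events finishes the proof. $\square$

We can now prove the main result.

**Theorem 1.** In a symmetric LSM with $p(1+q)\le1$, the SDP (4) fails with probability at most
$$2n^2\exp\left(-\frac{1-q}{320\,\sigma^2\sqrt d}\right)+n\exp\left(-\frac{3np(1-q)^2}{256}\right). \tag{7}$$

*Proof.* By Lemma 3, the first term bounds the probability that (6) fails. Condition on any $X$ satisfying (6), and put
$$N:=\sum_{i<j}y_iy_j(f_{ij}-A_{ij})L_{ij}.$$
The second identity in (5) gives
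$$S=\sum_{i<j}y_iy_j\big(2f_{ij}-p(1+q)\big)L_{ij}+\big(1-p(1+q)\big)\mathbf 1\mathbf 1^\top-2N.$$
Since $1+q=2-\gamma$, (6) makes every coefficient in the first sum at least $p\gamma/2$. The middle term is positive semidefinite. By the first identity in (5),
$$S\succeq\frac{p\gamma}2\,(nI-yy^\top)-2N. \tag{8}$$
By Lemma 2, the SDP therefore succeeds whenever $\lambda_{\max}(N)<np\gamma/4$.

Given $X$, the summands of $N$ are independent, centered, and of norm at most $2$. By (5) and (6), their expected squares add up to
$$\sum_{i<j}2f_{ij}(1-f_{ij})L_{ij}\preceq\frac52\,np\,I.$$
The matrix Bernstein inequality (Lemma 4) and $\gamma\le1$ now yield
$$\mathbb P\Big\{\lambda_{\max}(N)\ge\frac{np\gamma}4\ \Big|\ X\Big\}\le n\exp\left(-\frac{(np\gamma)^2/32}{5np/2+np\gamma/6}\right)\le n\exp\left(-\frac{3np\gamma^2}{256}\right).\qquad\square$$

The theorem of Ke and Honorio follows by substituting their condition into (7).

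**Theorem 2.** Suppose that $p(1+q)\le1$ and that (1) holds for a constant $c_1$. As $n\to\infty$, the SDP (4) fails with probability at most
$$e^{-\Omega(\sqrt n)}+n\exp\left(-\frac{3np\gamma^2}{256}\right), \tag{9}$$
which is smaller than (2) for large $n$. In particular, it succeeds with probability $1-O(1/n)$ in each of the following cases:

(a) $np\gamma^2\ge171\log n$;

(b) $d$ is fixed or, more generally, $d=o(n\log^2n)$.

*Proof.* Since $q'\ge q^2$, condition (1) gives $p'/p^2\le1+c_1\gamma^2/(32n)$. Hence
$$1+\frac{d\tau^2}{1+2\tau}\le\Big(1+\frac{\tau^2}{1+2\tau}\Big)^d=\Big(\frac{p'}{p^2}\Big)^2\le1+O(\gamma^2/n).$$
This forces $\tau\to0$, and then $\tau\sqrt d=O(\gamma/\sqrt n)$. So the first term of (7) is $e^{-\Omega(\sqrt n)}$, which proves (9).

In case (a), the second term of (9) is at most $1/n$.

In case (b), we have $\log(1/p)\le d\tau/2=O(\gamma\sqrt{d/n})=o(\gamma\log n)$, so $p=n^{-o(1)}$. If $\gamma<1/2$, then $p\le1/(1+q)<2/3$, and the same estimate gives $\log(3/2)\le o(\gamma\log n)$. Either way, $\gamma\ge1/\log n$ for large $n$. Thus $np\gamma^2=n^{1-o(1)}$, and (a) applies. $\square$

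## 5 Discussion

The original argument separates the certificate into its diagonal and off-diagonal parts. Each part is compared with its conditional mean and then with its overall mean. The diagonal comparison involves covariances between edges that share a node, which is the source of the three-point moments $r,s_0,s_1$ and of condition (3).

Keeping the certificate as a combination of the positive semidefinite matrices $L_{ij}$ avoids all of this. A lower bound on each coefficient gives the matrix inequality (8), and a union bound over the coefficients is indifferent to their dependence.

The shorter proof also covers more parameters. Given $p(1+q)\le1$, Theorem 1 bounds the failure probability by $3/n$ as soon as
$$\sigma^2\sqrt d\le\frac{1-q}{960\log n}\qquad\text{and}\qquad np(1-q)^2\ge171\log n.$$
By comparison, (1) requires $\sigma^2\sqrt d=O((1-q)/\sqrt n)$, and the original proof needs $p^2$ in place of $p$ in the second inequality. We have not optimized the constants, and we do not determine the sharp threshold for exact recovery.

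## 6 Appendix

The proof relies on one external result, a standard inequality for independent sums.

**Lemma 4** (Matrix Bernstein Inequality [Tropp, 2012, Theorem 1.4]). Let $Z_1,\dots,Z_m$ be independent random symmetric $n\times n$ matrices with $\mathbb E[Z_k]=0$ and $\lambda_{\max}(Z_k)\le R$ almost surely. If $\big\|\sum_k\mathbb E[Z_k^2]\big\|\le v$, then for every $a>0$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_kZ_k\Big)\ge a\Big\}\le n\exp\left(-\frac{a^2/2}{v+Ra/3}\right).$$
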